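\documentclass{article}
\usepackage{fullpage}
\usepackage[authoryear,round]{natbib}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Err}{\mathrm{Err}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\re}{\operatorname{Re}}

\title{Stable Distributed Particle Filtering on Local Networks:\\ Weight Decoupled Sequential Monte Carlo}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A particle filter distributed over $N$ workers with $m$ particles each should ideally have mean squared error $O(1/(mN))$ at all times. For fixed $m$, the known guarantees of this kind need long-range links. For the standard local exchange filter, even time-uniform convergence at a slower rate has been an open question. We show that this filter converges at no rate, and we repair it by applying the delayed averaging rule of CoCoD-SGD to the logarithms of the particle weights. Under the usual mixing assumption, the resulting algorithm has time-uniform error $N^{O(1/m)}/(mN)$ without exchanging any particles. With nearest-neighbor exchange on a two-dimensional torus, it has error $O(1/(mN))$ once $m$ exceeds a constant. We also prove lower bounds for all filters that access the dynamics by simulation. Without exchange, the factor $N^{\Theta(1/m)}$ is unavoidable, so linear speedup takes $\Theta(\log N)$ particles per worker. On a ring, no fixed $m$ gives linear speedup. Thus a bounded number of particles per worker suffices on a $d$-dimensional torus exactly when $d\ge2$.
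\end{abstract}

\section{Introduction}

Particle filters track the hidden state of a dynamical system by simulating a population of weighted samples. When the system forgets its past, a filter with $n$ particles has mean squared error $O(1/n)$ uniformly in time \citep{dg01}. Accurate filtering needs large populations, so it is natural to divide the particles among $N$ workers that hold $m$ particles each.

The obstacle is resampling, which makes all particles interact at every step. The local exchange particle filter (LEPF) of \citet{bolic05} avoids it by resampling within workers and passing a few particles between neighbors. The regime that matters for a growing machine is $m$ fixed and $N\to\infty$. In this regime, \citet{hw17} proved that neither the LEPF on a ring nor likelihood-weighted independent filters attain the Monte Carlo rate uniformly in time. Two questions remain. (1) Does the LEPF converge uniformly in time at any slower rate? This is stated as open by \citet{hwc20}. (2) Is the failure a defect of these two algorithms, or is it forced by local communication?

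We answer both questions. Our algorithm takes its idea from distributed training. In CoCoD-SGD \citep{shen19}, a worker stores its model $x_t$, keeps computing for $k$ steps, and then sets
\begin{equation}\label{eq:cocod}
x_{t+k}\leftarrow \hat x_t+(x_{t+k}-x_t),
\end{equation}
where $\hat x_t$ is the average of the stored models. The workers then disagree only through their last $k$ to $2k$ increments. We apply \eqref{eq:cocod} to log-weights along ancestral lines. This stops the weights from drifting apart, at the price of a bias that is exponentially small in $k$. Moreover, the common term $\hat x_t$ cancels when weights are normalized, so it never has to be computed. We call the method weight decoupled sequential Monte Carlo (WD-SMC).

The paper makes four contributions.
\begin{itemize}
\item We show that the time-uniform error of the LEPF does not tend to zero as $N\to\infty$. With decoupled weights, it tends to zero polynomially for every fixed $m$.
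\item For workers that exchange no particles, we determine the optimal time-uniform error as $N^{\Theta(1/m)}/(mN)$. Linear speedup holds if and only if $m=\Omega(\log N)$. Earlier guarantees needed $m=\Omega(N)$.
\item On every torus of dimension $d\ge2$, WD-SMC has linear speedup with a constant number of particles per worker and nearest-neighbor exchange only.
\item On the ring, no simulation-based filter has linear speedup with constant $m$, even if all information other than particles is shared for free.
\end{itemize}

\section{Related work}

The simplest parallel filter averages independent filters with equal weights. Its error is $O(1/(mN)+1/m^2)$, where the second term is a bias that more workers cannot remove \citep{verge15,crisan18}. Weighting the filters by their likelihood estimates removes the bias, but the variance then grows with time \citep{wlh16,hw17}.

Other methods keep some interaction. The $\alpha$SMC framework of \citet{wlh16}, whose resampling step we use, is stable when the effective sample size is controlled, which may call for global exchanges. \citet{mv16} prove time-uniform convergence of local exchange under an unverified hypothesis on the weights. Butterfly resampling has error $O(\log N/(mN))$ with $\log_2N$ hypercube rounds per step \citep{hwc20}. \citet{st19} obtain the Monte Carlo rate when the interaction matrix has a large spectral gap. This holds on good expanders and fails on large lattices.

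Truncated weights have appeared before. In diffusion Monte Carlo, a product of recent normalizing factors is a standard correction for population control bias \citep{heth84,unr93}. WD-SMC without exchange is a version of that correction, and for this case our contribution is the error analysis and its optimality. \citet{huwager23} prove matching bounds for partial-history importance weights in off-policy evaluation, where trajectories cannot branch. Our lower bounds must handle arbitrary adaptive resampling.

Several proof techniques are also borrowed. The link between weight variance and colliding random walks appears in \citet{hw17} and in the theory of directed polymers \citep{bolt89}. Our negative result on the LEPF adapts the fractional moment arguments of \citet{cv06} and \citet{lacoin10}. Our two-dimensional exchange pattern uses the fact that layered drifts spread a walk faster than diffusion \citep{mdm80}. We analyze it by a hypocoercivity argument \citep{villani09}; see \citet{wei21} for related estimates on rough shear flows.

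\section{Algorithm}

This section describes the filtering problem and the two ingredients of WD-SMC: local resampling and weight decoupling.

\subsection{Preliminary}
\subsubsection{Problem Definition}
A model consists of an initial law $\pi_0$, Markov kernels $M_t$ and positive likelihood functions $g_t$. The prediction filter is defined by
\[
\pi_{t+1}=\pi_tQ_t/\pi_t(g_t),\qquad Q_t(x,dy)=g_t(x)M_t(x,dy).
\]
We want to estimate $\pi_t(\varphi)$ at every time $t$, for a function $\varphi$ with $|\varphi|\le1$.

The $N\ge2$ workers are the vertices of a graph $\cG$. Each worker has $m$ \emph{slots}, and each slot holds one particle. A \emph{simulation-based filter} starts with independent particles $X_0^u\sim\pi_0$. At time $t$, it chooses for every slot $u$ a parent slot $v$ on the same or an adjacent worker. It then receives independent draws $X^u_{t+1}\sim M_t(X_t^v,\cdot)$. The filter knows $\varphi$ and the $g_t$, but it learns about $\pi_0$ and the $M_t$ only from these draws. Its choices and its estimate $\hat\pi_t(\varphi)$ may be arbitrary randomized functions of all particles generated so far on all workers.

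\subsubsection{Notations}
\begin{itemize}
\item $n=mN$ is the number of slots, and $Q_{s,t}=Q_s\cdots Q_{t-1}$, with $Q_{t,t}$ the identity.
\item $\alpha$ is a doubly stochastic $n\times n$ matrix such that $\alpha_{uv}=0$ unless $u$ and $v$ are on the same or adjacent workers.
\item $p_j=\max_u\sum_v(\alpha^j)_{uv}^2$ is the collision probability of $\alpha$ after $j$ steps.
\item $\cG_0$ is the graph without edges. For $d\ge1$, $\cG_d$ is the nearest-neighbor torus $\mathbb Z_\ell^d$ with $N=\ell^d$. Thus $\cG_1$ is the ring.
\end{itemize}

\subsection{Weight Decoupled Sequential Monte Carlo}

Algorithm~\ref{alg} gives each particle a stored weight $S$ and a running weight $W$.
\begin{itemize}
\item \textbf{Local resampling.} Each slot draws a parent from nearby slots, using the running weights only. The stored weight is copied from the parent (lines 4--5).
\item \textbf{Weight decoupling.} Follow $x=\log(SW)$ along an ancestral line. It equals $\log S$ at the start of a period and has grown by $\log W$ at the end. Rule \eqref{eq:cocod} replaces it by $\hat x+\log W$. Dropping the common term $\hat x$ gives line 6.
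\end{itemize}

\begin{algorithm}[ht]
\caption{WD-SMC}\label{alg}
\textbf{Input:} matrix $\alpha$ and period $k\ge1$.\\
\textbf{Initialize:} $X_0^u\sim\pi_0$ independently and $S_0^u=W_0^u=1$ for all slots $u$.
\begin{algorithmic}[1]
\FOR{$t=0,1,2,\dots$}
\STATE Report $\hat\pi_t(\varphi)=\sum_uS_t^uW_t^u\varphi(X_t^u)\big/\sum_uS_t^uW_t^u$.
\STATE \underline{Every slot $u$, independently:}
\STATE Set $W_{t+1}^u=\sum_v\alpha_{uv}W_t^vg_t(X_t^v)$, and pick $v$ with probability proportional to its summand.
\STATE Draw $X_{t+1}^u\sim M_t(X_t^v,\cdot)$ and set $S_{t+1}^u=S_t^v$.
\STATE If $k$ divides $t+1$, set $S_{t+1}^u\leftarrow W_{t+1}^u$ and then $W_{t+1}^u\leftarrow1$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

The two sums in line 2 are never fed back, so no worker waits for them. We use the following matrices.
\begin{itemize}
\item \emph{No exchange.} Here $\alpha_{uv}=1/m$ if $u$ and $v$ are on the same worker.
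\item \emph{Local exchange.} Number the slots consecutively around the ring and fix $1\le q<m$. Let $\alpha_{uv}=1/m$ if $u$ and $v-q$ are on the same worker. Without line 6, this is the LEPF studied by \citet{hw17}.
\item \emph{Sheared exchange.} On $\cG_2$, let $\Omega=\{4^i\cdot2\pi/\ell:i=0,1,\dots\}\cap(0,1]$ and
\begin{equation}\label{eq:shear}
b(y)=\frac18+\frac1{16}\sum_{\omega\in\Omega}\sqrt\omega\cos(\omega y)\in\Big[0,\frac14\Big].
\end{equation}
Let $\Lambda$ be the walk that moves from $(x,y)$ to each of $(x,y\pm1)$ with probability $1/4$, moves to $(x+1,y)$ with probability $b(y)$, and otherwise stays. It is doubly stochastic. Put $\alpha_{uv}=\Lambda_{ii'}/m$, where $i$ and $i'$ are the workers of $u$ and $v$. For $d>2$, use this walk in the first two coordinates.
\end{itemize}

\section{Theoretical Analysis}

We first bound the error of WD-SMC and then give the limits for all filters. The proofs are in the appendix.

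\begin{definition}
The time-uniform error of a filter is $\Err=\sup_{t\ge0}\E(\hat\pi_t(\varphi)-\pi_t(\varphi))^2$. The filter has linear speedup if $\Err=O(1/(mN))$. We write $\Err^*(\cG,m)$ for the infimum, over simulation-based filters on $\cG$, of the supremum of $\Err$ over $|\varphi|\le1$ and over the models satisfying Assumption~\ref{ass}.
\end{definition}

\subsection{Main Results}

We use the customary mixing condition \citep{wlh16,hwc20}, with kernels that may depend on time.

\begin{assumption}\label{ass}
For fixed constants $\epsilon\in(0,1)$ and $\delta>1$, and for all $t,x,x'$:
\begin{itemize}
\item[(1)] \textbf{Mixing}: $M_t(x,\cdot)\ge\epsilon M_t(x',\cdot)$.
\item[(2)] \textbf{Bounded likelihood ratio}: $g_t(x)\le\delta g_t(x')$.
\end{itemize}
\end{assumption}

Put $\kappa=\delta/\epsilon$, $\rho=1-\epsilon^2$ and $m_*=\kappa^2/\log(1/\rho)$. The positive constants $c,C$ may change from line to line and depend only on $\epsilon,\delta,d$. The constants $c_m,C_m$ may also depend on $m$.

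\begin{theorem}\label{thm:upper}
Let Assumption~\ref{ass} hold. Suppose that $\cG$ contains two sets of at least $N/5$ workers each, at distance more than $4k$ from each other. Define
\[
H_j=\kappa^2\Big(1+\sum_{i=1}^{j-1}p_{j-i}H_i\Big),\qquad H=\max_{1\le j\le k}H_j .
\]
Then Algorithm~\ref{alg} satisfies
\begin{equation}\label{eq:main}
\Err\le C\Big(\frac{H^2}{n}+\frac{k^2H^4}{n^2}+\rho^{2k}\Big).
\end{equation}
\end{theorem}

A logarithmic period gives the next two results. We take $m\le N$, since plain averaging already has linear speedup for larger $m$.

\begin{corollary}\label{cor:none}
Let Assumption~\ref{ass} hold and let $1\le m\le N$. Use no exchange or local exchange, with $k=\lceil\log n/(2\log(1/\rho)+2\kappa^2/m)\rceil$. Then
\[
\Err\le C(mN)^{-m/(m+m_*)}\le C\,\frac{N^{m_*/m}}{mN}.
\]
\end{corollary}

\begin{corollary}\label{cor:mesh}
There is an absolute constant $C_0$ with the following property. Let Assumption~\ref{ass} hold, let $d\ge2$ and let $C_0\kappa^2\le m\le N$. Use sheared exchange on $\cG_d$, with $k=\lceil\log n/(2\log(1/\rho))\rceil$. Then $\Err\le C/(mN)$.
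\end{corollary}

\begin{theorem}\label{thm:lower}
For every $\epsilon\in(0,1)$, $\delta>1$, $m\ge1$ and $N\ge2$,
\[
\text{(a)}\quad\Err^*(\cG_0,m)\ge c\,\frac{N^{c/m}}{mN},
\qquad\qquad
\text{(b)}\quad\Err^*(\cG_1,m)\ge c_m\frac{(\log N)^{c_m}}{N}.
\]
\end{theorem}

\begin{theorem}\label{thm:lepf}
Let $\pi_0$ and all $M_t(x,\cdot)$ be uniform on $\{-1,1\}$, and let $g_t(x)=1+x/2$ and $\varphi(x)=x$. For all $1\le q<m$ and all $N$, the LEPF has $\Err\ge c_m>0$.
\end{theorem}

\begin{remark}[convergence of local exchange]
Theorem~\ref{thm:lepf} answers the question of \citet{hwc20} in the negative. By Corollary~\ref{cor:none}, adding line 6 restores time-uniform convergence on the same links.
\end{remark}

\begin{remark}[linear speedup without exchange]
For $m\le N$, Corollary~\ref{cor:none} and Theorem~\ref{thm:lower}(a) give
\[
cN^{c/m}\le mN\cdot\Err^*(\cG_0,m)\le CN^{C/m}.
\]
Hence linear speedup is possible exactly when $m=\Omega(\log N)$.
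\end{remark}

\begin{remark}[critical dimension]
By Corollary~\ref{cor:mesh} and Theorem~\ref{thm:lower}, there is a fixed $m$ with $\Err^*(\cG_d,m)=O(1/N)$ if and only if $d\ge2$. The shear matters for $d=2$: the symmetric walk has $p_j\asymp1/(mj)$, which is not summable, whereas \eqref{eq:shear} gives $p_j=O(j^{-7/6}/m)$.
\end{remark}

\begin{remark}[scope]
WD-SMC estimates the filter and does not provide an unbiased estimate of the full marginal likelihood. Its period depends on the mixing constants. The lower bounds use time-dependent kernels, and they do not cover methods that evaluate transition densities.
\end{remark}

\subsection{Speedup Analysis}

One worker has error of order $1/m$, so we measure the speedup of $N$ workers by $1/(m\,\Err)$. Table~\ref{tab} compares the methods when $m$ is a sufficiently large constant. The earlier methods in the table whose speedup grows with $N$ use networks of logarithmic diameter. WD-SMC attains linear speedup on a two-dimensional grid, and nearly linear speedup without any exchange.

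\begin{table}[ht]
\centering
\begin{tabular}{lll}
\toprule
Method & Exchange at each step & Speedup\\
\midrule
Averaged filters \citep{crisan18} & none & $\Theta(1)$\\
LEPF (Theorem~\ref{thm:lepf}) & ring & $\Theta(1)$\\
Butterfly \citep{hwc20} & $\log_2N$ hypercube rounds & $\Omega(N/\log N)$\\
$\alpha$SMC \citep{st19} & expander & $\Theta(N)$\\
WD-SMC & none & $N^{1-\Theta(1/m)}$\\
WD-SMC & two-dimensional torus & $\Theta(N)$\\
\bottomrule
\end{tabular}
\caption{Worst-case time-uniform speedup with a fixed number of particles per worker.}\label{tab}
\end{table}

\section{Conclusion}

Replacing the stale part of each log-weight by a common value makes a particle filter stable on local networks. The resulting filter has the optimal order of exponent loss when workers exchange nothing. It has linear speedup with constant $m$ in exactly those lattice dimensions where any simulation-based filter can. On the ring, we have shown that $m$ must grow with $N$, but we have not determined how fast.

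\appendix
\section*{Appendix: proofs}

\subsection*{A. Upper bounds}

We begin with two standard consequences of mixing.

\begin{lemma}\label{lem:mix}
Under Assumption~\ref{ass}, $Q_{s,t}1(x)\le\kappa Q_{s,t}1(x')$ for all $x,x'$. The function $Q_{s,t}\varphi/Q_{s,t}1$ has oscillation at most $2\rho^{t-s}$.
\end{lemma}
\begin{proof}
The first claim follows from $Q_{s,t}1=g_s\,M_sQ_{s+1,t}1$. For the second, the ratio equals $P_s\cdots P_{t-1}\varphi$, where $P_r(x,dy)=M_r(x,dy)h(y)/M_rh(x)$ and $h=Q_{r+1,t}1$. These Markov kernels satisfy $P_r(x,\cdot)\ge\epsilon^2P_r(x',\cdot)$, so each contracts oscillations by the factor $\rho$.
\end{proof}

Fix $t$ and put $t_0=\max\{0,(\lfloor t/k\rfloor-1)k\}$, so that $t-t_0<2k$. Let $\cF_s$ be the history up to time $s$, and let $\E_0$ denote expectation given $\cF_{t_0}$. Let $\mu$ be the unweighted empirical measure of the particles at time $t_0$, and put $Z_s=\mu Q_{t_0,s}1$. Since $Z_s/Z_r$ is an average of $Q_{r,s}1$, Lemma~\ref{lem:mix} gives
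\begin{equation}\label{eq:ratio}
\kappa^{-1}Z_s/Z_r\le Q_{r,s}1\le\kappa Z_s/Z_r\qquad(t_0\le r\le s).
\end{equation}
For $t_0\le s\le t$, let $U_s^u$ be the weight accumulated since $t_0$. That is, $U_s^u=W_s^u$ if $s<t_0+k$, and $U_s^u=S_s^uW_s^u$ otherwise. Then $U_{t_0}^u=1$, and $U_t^u$ is the weight used in line 2. Given $\cF_s$, the pairs $(U_{s+1}^u,X_{s+1}^u)$ are independent, and
\begin{equation}\label{eq:mean}
\E[U_{s+1}^uf(X_{s+1}^u)\mid\cF_s]=\sum_v\alpha_{uv}U_s^v\,Q_sf(X_s^v)\qquad(t_0\le s<t).
\end{equation}

Next we bound the second moments of these weights.

\begin{lemma}\label{lem:weights}
For $t_0\le s\le t$, we have $R_s:=\max_u\E_0(U_s^u)^2/Z_s^2\le H^2$.
\end{lemma}
\begin{proof}
Take $t'\in\{t_0,t_0+k\}$ and $t'<s\le\min\{t'+k,t\}$. In the period starting at $t'$, write $U=TW$. Here $W$ is the running weight before the reset that ends the period. The factor $T$ is inherited from the parent; it is $1$ in the first period and $S$ in the second.

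Fix $u$ and put $h_r=Q_{r,s}1$. For $t'\le r<s$, define
\[
Y_r=\sum_v(\alpha^{s-r})_{uv}W_r^vh_r(X_r^v),\qquad
Y_r'=\sum_v(\alpha^{s-r})_{uv}(T_r^v)^2W_r^vh_r(X_r^v).
\]
By lines 4--5, both are martingales, and $\E[(U_s^u)^2\mid\cF_{s-1}]=Y_{s-1}Y'_{s-1}$. Different slots are conditionally independent, and the covariance of two nonnegative variables is at most the mean of their product. Therefore, by \eqref{eq:ratio},
\[
\E_0[Y_rY_r']-\E_0[Y_{r-1}Y_{r-1}']\le\sum_v(\alpha^{s-r})_{uv}^2\,\E_0\big[(U_r^v)^2h_r(X_r^v)^2\big]\le\kappa^2Z_s^2\,p_{s-r}R_r .
\]
At time $t'$ we have $W=1$ and $T=U$, so $\E_0[Y_{t'}Y'_{t'}]\le\kappa^2Z_s^2R_{t'}$. Summing over $r$ gives
\[
R_s\le\kappa^2R_{t'}+\kappa^2\sum_{t'<r<s}p_{s-r}R_r .
\]
By induction, $R_s\le H_{s-t'}R_{t'}$. The claim follows because $R_{t_0}=1$, $H\ge1$ and there are at most two periods.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
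For a set $I$ of slots, put $\Gamma_I(f)=(nZ_t)^{-1}\sum_{u\in I}U_t^uf(X_t^u)$. We write $\Gamma$ when $I$ contains all slots. By \eqref{eq:mean}, $\Gamma_I(f)$ is the final value of the martingale
\[
\frac1{nZ_t}\sum_v\Big(\sum_{u\in I}(\alpha^{t-r})_{uv}\Big)U_r^v\,Q_{r,t}f(X_r^v),\qquad t_0\le r\le t .
\]
The inner sums lie in $[0,1]$ because $\alpha$ is doubly stochastic. Conditional independence and Lemma~\ref{lem:weights} give
\begin{equation}\label{eq:var}
\operatorname{Var}_0\Gamma_I(f)\le\frac{H^2}n\sum_{r=t_0+1}^t\frac{Z_r^2}{Z_t^2}\|Q_{r,t}f\|_\infty^2 .
\end{equation}
Let $\mu_t=\mu Q_{t_0,t}/Z_t$ and $\bar\varphi=\varphi-\mu_t(\varphi)$. Then $\hat\pi_t(\varphi)-\mu_t(\varphi)=\Gamma(\bar\varphi)/\Gamma(1)$.

\emph{Numerator.} We have $\E_0\Gamma(\bar\varphi)=0$. The function $Q_{r,t}\bar\varphi/Q_{r,t}1$ has a weighted average equal to zero, so it is bounded by $2\rho^{t-r}$ by Lemma~\ref{lem:mix}. Hence \eqref{eq:ratio} and \eqref{eq:var} give $\E_0\Gamma(\bar\varphi)^2\le4\kappa^2H^2/(n(1-\rho^2))$.

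\emph{Denominator.} Let $I_1,I_2$ be the slots of the two separated sets of workers. By \eqref{eq:ratio} and \eqref{eq:var}, each $\Gamma_{I_j}(1)$ has conditional mean at least $1/(5\kappa)$ and conditional variance at most $2k\kappa^2H^2/n$. Given $\cF_{t_0}$, it depends only on draws made within distance $2k$ of $I_j$. The two variables are therefore conditionally independent. Applying Chebyshev's inequality to each,
\[
\mathbb P\Big(\Gamma(1)<\frac1{10\kappa}\;\Big|\;\cF_{t_0}\Big)\le\Big(\frac{200k\kappa^4H^2}{n}\Big)^2 .
\]
Since $|\hat\pi_t(\varphi)-\mu_t(\varphi)|\le2$ always, its second moment is at most $C(H^2/n+k^2H^4/n^2)$.

\emph{Bias.} If $t\ge k$, then $t-t_0\ge k$, and Lemma~\ref{lem:mix} gives $|\mu_t(\varphi)-\pi_t(\varphi)|\le2\rho^k$. If $t<k$, then
\[
\mu_t(\varphi)-\pi_t(\varphi)=\mu Q_{0,t}(\varphi-\pi_t(\varphi))\big/\mu Q_{0,t}1 .
\]
The numerator is an average of $n$ independent centered variables. By Lemma~\ref{lem:mix}, the ratio has second moment at most $4\kappa^2/n$. Combining these bounds proves \eqref{eq:main}.
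\end{proof}

In both corollaries, $m\le N$ implies $k\le C\log N$. The separation condition always holds on $\cG_0$. On a torus it holds for $N\ge C$, by taking two opposite slabs. For smaller $N$, the number $n$ is bounded and the claims follow from $\Err\le4$.

\begin{proof}[Proof of Corollary~\ref{cor:none}]
All entries of $\alpha$, and hence of its positive powers, are at most $1/m$. So $p_j\le1/m$ and $H\le\kappa^2(1+\kappa^2/m)^{k-1}$. Put $E=n^{-m/(m+m_*)}$. The choice of $k$ gives $\rho^{2k}\le E$ and $H^2/n\le\kappa^4E$. Also $k^2E\le C$. Thus \eqref{eq:main} is at most $CE$. Finally, $nE\le(mN)^{m_*/m}\le e^{m_*}N^{m_*/m}$.
\end{proof}

We now bound the collision probability of the sheared walk. The constants in the next lemma are absolute.

\begin{lemma}\label{lem:shear}
For $1\le j<\ell/2$ and every worker $i$, we have $\sum_{i'}(\Lambda^j)_{ii'}^2\le Cj^{-7/6}$.
\end{lemma}
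\begin{proof}
We may assume $\ell\ge7$. The walk cannot wrap around the torus in $j$ steps, so we work on $\mathbb Z^2$ with the periodic drift $b$. After a Fourier transform in $x$, one step acts on $\ell_2(\mathbb Z)$ by
\[
T_\theta=K+zb,\qquad z=e^{\mathrm i\theta}-1,\qquad Kf(y)=\tfrac14f(y-1)+\tfrac12f(y)+\tfrac14f(y+1).
\]
Let $K_1$ average over $y-1,y,y+1$. Then $T_\theta=\frac34K_1+\frac14(1+4zb)$ and $|1+4zb|\le1$. By convexity,
\begin{equation}\label{eq:diss}
\|T_\theta f\|^2\le\tfrac34\|K_1f\|^2+\tfrac14\|f\|^2\le\|f\|^2 .
\end{equation}

Suppose that $(2\pi/\ell)^2\le|\theta|\le\pi$. Let $\omega$ be the largest element of $\Omega$ with $\omega^2\le|\theta|$, so that $\omega^2\asymp|\theta|\asymp|z|$. Let $\Pi_0$ and $\Pi_1$ project onto the $y$-frequencies within $\omega/4$ of $0$ and of $\omega$, respectively. The only frequency of $b$ in $[\omega/2,3\omega/2]$ is $\omega$. Hence
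\[
\Pi_1b\,\Pi_0=\tfrac1{32}\sqrt\omega\,e^{\mathrm i\omega y}\Pi_0 .
\]
Take $\|f_0\|=1$, and put $f_s=T_\theta^sf_0$, $l_s=\Pi_0f_s$ and $h_s=f_s-l_s$. At frequency $\xi\in[-\pi,\pi]$, the squared symbol of $K_1$ is at most $1-c\xi^2$. So \eqref{eq:diss} gives $\|f_{s+1}\|^2\le\|f_s\|^2-c\omega^2\|h_s\|^2$, and
\begin{equation}\label{eq:high}
\sum_{s\ge0}\|h_s\|^2\le C\omega^{-2}.
\end{equation}
The operators $\Pi_0(K-I)$, $\Pi_1(K-I)$ and $zb$ have norm at most $C\omega^2$. Therefore
\[
\|l_{s+1}-l_s\|\le C\omega^2,\qquad
\Big\|\Pi_1(f_{s+1}-f_s)-\tfrac1{32}z\sqrt\omega\,e^{\mathrm i\omega y}l_s\Big\|\le C\omega^2\|h_s\| .
\]
Define $\Psi_s=\re\langle\Pi_1f_s,\frac z{|z|}e^{\mathrm i\omega y}l_s\rangle\in[-1,1]$. Using also $\|\Pi_1f_{s+1}\|\le\|h_{s+1}\|$, we obtain
\[
\Psi_{s+1}-\Psi_s\ge c\omega^{5/2}\|l_s\|^2-C\omega^2(\|h_s\|+\|h_{s+1}\|).
\]
For $s<r$ we have $\|l_s\|^2\ge\|f_r\|^2-\|h_s\|$. We sum over $s<r$ and apply the Cauchy--Schwarz inequality with \eqref{eq:high}. This gives
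\[
c\omega^{5/2}r\|f_r\|^2\le2+C\omega\sqrt r .
\]
Thus $\|T_\theta^r\|\le1/2$ for $r=\lceil C'\omega^{-3}\rceil$ with $C'$ large. It follows that $\|T_\theta^s\|\le2\exp(-cs|\theta|^{3/2})$ for all $s$.

Finally, $|T_\theta f|\le K|f|$ pointwise. A unit point mass $f_0$ therefore satisfies $\|T_\theta^sf_0\|^2\le\|K^sf_0\|^2\le Cs^{-1/2}$. We use this for the first $\lceil j/2\rceil$ steps and the operator bound for the rest. By Parseval's identity,
\[
\sum_{i'}(\Lambda^j)_{ii'}^2=\frac1{2\pi}\int_{-\pi}^\pi\|T_\theta^jf_0\|^2d\theta\le Cj^{-1/2}\big(\ell^{-2}+j^{-2/3}\big)\le Cj^{-7/6}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:mesh}]
As above, we may assume that $N$ is large, so that $k<\ell/2$. Lemma~\ref{lem:shear} bounds $\sum_{j\le k}p_j$ by an absolute constant times $1/m$. This is at most $1/(2\kappa^2)$ if $C_0$ is large. By induction, $H\le2\kappa^2$. Since $\rho^{2k}\le1/n$ and $k^2\le Cn$, the result follows from \eqref{eq:main}.
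\end{proof}

\subsection*{B. Lower bounds for all filters}

Fix $\beta\in(0,1/2]$ so small that $(\frac{1-\beta}{1+\beta})^4\ge\epsilon$ and $\frac{1+\beta}{1-\beta}\le\delta$. We will construct models in which each particle shows a sign $\xi$ and has likelihood $1+\beta\xi$. The true filter weights a path as if its signs had mean about $\beta$, whereas the algorithm has to select among nearly fair signs. The first lemma lets us make the target depend on a chosen polynomial of these signs.

Let $e_l$ be the $l$-th elementary symmetric polynomial, in any number of variables. A \emph{block} is a triple $(h,B,\psi)$, where $1\le h\le B$ are integers and $\psi=\sum_{l=0}^Dc_le_l$ with $D\ge1$ and $c_l\in[0,1]$.

Consider a rooted tree of depth at most $h$, with root $o$ and at most $B$ other vertices. Let $A_o$ be uniform on the complex unit circle. Along each edge, multiply $A$ by an independent unit complex number $R$ whose density is the Poisson kernel with parameter $\beta$. This density lies in $[\frac{1-\beta}{1+\beta},\frac{1+\beta}{1-\beta}]$, and $\E R^l=\beta^{|l|}$. For $a>0$ and a vertex $u\ne o$ at depth $|u|$, put
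\begin{equation}\label{eq:mu}
\mu_u=2a\beta^{-|u|}\re A_u,\qquad
\langle F\rangle_z=\frac{\E\big[F(A_o)\prod_{u\ne o}(1+z_u\mu_u)\big]}{\E\big[\prod_{u\ne o}(1+z_u\mu_u)\big]} .
\end{equation}

\begin{lemma}\label{lem:block}
For every block and every $\tau\in(0,1]$, there are $a>0$, $\gamma\in(0,1]$ and a real function $F$ with $|F|\le1$ such that
\[
\log(1/\gamma)\le CD^2\big(h+\log(B/\tau)\big),\qquad|\mu_u|\le\min\{\beta,\tau/(2B)\},
\]
and $|\langle F\rangle_z/\gamma-\psi(z)|\le\tau$ for every such tree and all $z_u\in[-1,1]$.
\end{lemma}
\begin{proof}
Put $K=2B\beta^{-h}$, and define
\[
a=\frac{\tau}{8(D+1)K^{D+1}},\qquad\gamma=\frac{a^D}{D+1},\qquad F(A)=\gamma\sum_{l=0}^Dc_la^{-l}\re(A^l).
\]
The bounds on $F$ and $\gamma$ are immediate, and the bound on $\mu_u$ follows from $|\mu_u|\le aK/B$.

For a set $U$ of non-root vertices, consider $\E[\bar A_o^l\prod_{u\in U}\mu_u]$ and expand each $2\re A_u$ as $A_u+\bar A_u$. If $|U|<l$, averaging over $A_o$ removes every term. If $|U|=l$, only the term $\prod_{u\in U}A_u$ survives. An edge with $i$ vertices of $U$ below it contributes $\E R^i=\beta^i$, so the edges together contribute $\beta^{\sum_{u\in U}|u|}$. The expectation is therefore exactly $a^l$, whatever the shape of the tree.

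The sets with $|U|>l$ contribute at most $\sum_{i>l}(aK)^i$ in total, and $aK\le1/4$. Hence
\[
\Big|\E\Big[\re(A_o^l)\prod_{u\ne o}(1+z_u\mu_u)\Big]-a^le_l(z)\Big|\le2(aK)^{l+1}.
\]
We divide by the case $l=0$ and use $|e_l(z)|\le K^l$. This gives $|a^{-l}\langle\re(A^l)\rangle_z-e_l(z)|\le8aK^{l+1}$. Summing over $l\le D$ proves the lemma.
\end{proof}

A \emph{deal} of $B$ signs hands out at most $B$ independent fair signs, one at a time, to finitely many initially empty lists $\xi^f$. Each recipient may be chosen adaptively, but before its sign is seen.

Take $J\ge0$ blocks $(h_j,B_j,\psi_j)$ and a tolerance $\tau$, and let $a_j,\gamma_j,F_j$ be given by Lemma~\ref{lem:block}. Put $r_1=0$, $r_{j+1}=r_j+h_j+1$ and $T=r_{J+1}$. The \emph{family} of a particle at time $r_j$ consists of its descendants at times $r_j+1,\dots,r_j+h_j$.

\begin{lemma}\label{lem:test}
Let $\cG$ be $\cG_0$ or $\cG_1$. Suppose that there are numbers $s_j>0$ and $\nu_j\ge1$ such that the following hold.
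\begin{itemize}
\item[(i)] For every worker $i$ and every $j$, the families of all particles at time $r_j$ within distance $T-r_j$ of $i$ lie in a deterministic set of at most $B_j$ slot--time pairs.
\item[(ii)] With $h_j$ arguments, $\psi_j(\beta,\dots,\beta)-\tau\ge s_j$.
\item[(iii)] Every deal of $B_j$ signs satisfies $(1+\tau)\,\E\max_f(|\psi_j(\xi^f)|+\tau)^2\le\nu_j$.
\item[(iv)] $\Theta:=\beta^T\prod_j\gamma_j\ge N^{-1/6}$.
\end{itemize}
Then $\Err^*(\cG,m)\ge\frac cn\prod_js_j^2/\nu_j$.
\end{lemma}
\begin{proof}
\emph{Step 1: two models.} Put $\nu=\prod_j\nu_j$ and $\eta=\beta/(4\Theta\sqrt{n\nu})\le\beta$. A state is a triple $(A,\zeta,\xi)$, with $A$ on the unit circle and $\zeta,\xi\in\{-1,1\}$. Let $g_t=1+\beta\xi$ and $\varphi=\xi$. Write $(A',\zeta')$ for the values of the parent, with $\zeta'=1$ at time $0$. In model $\sigma\in\{-1,1\}$, we first draw $A$ and then draw the two signs independently, as follows.
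\begin{center}
\begin{tabular}{llll}
\toprule
time & $A$ & mean of $\zeta$ & mean of $\xi$\\
\midrule
$r_j$, $j\le J$ & uniform & $\beta\zeta'F_j(A)$ & $0$\\
$r_j+i$, $1\le i\le h_j$ & $A'R$ & $\beta\zeta'$ & $2a_j\beta^{-i}\re A$\\
$T$ & uniform & $0$ & $\sigma\eta\zeta'$\\
\bottomrule
\end{tabular}
\end{center}
After time $T$, the states are uniform. All means lie in $[-\beta,\beta]$, so Assumption~\ref{ass} holds by the choice of $\beta$.

Along a single path, we integrate out the signs given the $A$'s. The $A$'s of different blocks are independent, so $\pi_T(\varphi)=\sigma\Delta$, where
\begin{equation}\label{eq:signal}
\Delta=\eta\beta^T\prod_j\langle F_j\rangle_{(\beta,\dots,\beta)}\ge\eta\Theta\prod_js_j=\frac{\beta\prod_js_j}{4\sqrt{n\nu}} .
\end{equation}
Here the $j$-th tree is a path with $h_j$ edges, and we used Lemma~\ref{lem:block} and (ii).

\emph{Step 2: the posterior.} Suppose for now that the filter sees only the $\xi$ coordinates. Let $\cO$ consist of its random seed, all signs $\xi$ before time $T$, and all its choices of parents, including those for time $T$. The law of $\cO$ does not depend on $\sigma$.

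The choices of parents are functions of observed quantities, so they cancel in Bayes' formula. Thus, given $\cO$, the $A$'s of different families (each taken with its root) are independent. They follow the tilted law in \eqref{eq:mu}, with $z$ equal to the observed signs. Given also the $A$'s, the $\zeta$'s follow the table. In particular, trees with different ancestors at time $0$ are independent given $\cO$.

For a slot $v$ at time $T$, let $\zeta_v$ be the $\zeta$ of its parent. Let $\xi^{j,v}$ be the signs in the family of its ancestor at time $r_j$. Then
\[
|\E[\zeta_v\mid\cO]|=\beta^T\prod_j|\langle F_j\rangle_{\xi^{j,v}}|\le\Theta\prod_j\big(|\psi_j(\xi^{j,v})|+\tau\big).
\]
Let $\Xi_j$ be the maximum of $(|\psi_j|+\tau)^2$ over the families described in (i) for the worker of $v$. Condition on the complete history up to time $r_j$, and compare with the process in which the $\xi$'s at the slot--time pairs in (i) are fair. The true law has density at most $(1+\tau/(2B_j))^{B_j}\le1+\tau$ relative to this process, in which the families receive a deal. So (iii) bounds the conditional mean of $\Xi_j$ by $\nu_j$. Since $\Xi_j$ is determined before time $r_{j+1}$, iterated conditioning gives
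\begin{equation}\label{eq:noise}
\E\big(\E[\zeta_v\mid\cO]^2\big)\le\Theta^2\nu .
\end{equation}

\emph{Step 3: the models are hard to distinguish.} Let $P_\sigma$ be the joint law of $\cO$ and the signs at time $T$. Let $P_0$ be the corresponding law with fair final signs. The likelihood ratio is $L=\E[\prod_v(1+\sigma\eta\xi_v\zeta_v)\mid\cO]$, where the final signs $\xi_v$ are held fixed. If $\tilde\zeta$ is an independent copy of $\zeta$ given $\cO$, then
\[
\E_{P_0}[L^2\mid\cO]=\E\Big[\prod_v(1+\eta^2\zeta_v\tilde\zeta_v)\Bigm|\cO\Big]
\le\exp\Big(\eta^2\sum_v\E[\zeta_v\mid\cO]^2+\tfrac12\eta^4nm(2T+1)\Big).
\]
The inequality uses $1+x\le e^x$ and Hoeffding's lemma on each of the independent trees, which have at most $m(2T+1)$ particles at time $T$.

Since $\Theta\le2^{-T}$, we have $2T+1\le\Theta^{-2}$. Jensen's inequality, \eqref{eq:noise} and (iv) now give
\[
\mathrm{KL}(P_\sigma\|P_0)\le\E\log\E_{P_0}[L^2\mid\cO]\le\frac{\beta^2}{16}+\frac{\beta^4}{512\,\Theta^6N}\le\frac1{32}.
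\]
By Pinsker's inequality, $P_1$ and $P_{-1}$ are within $1/4$ in total variation. Under one of the two models, any estimate therefore errs by at least $\Delta$ with probability at least $3/8$. With \eqref{eq:signal}, this proves the lemma for filters that see only $\xi$.

\emph{Step 4: visible states.} Give each new particle an independent uniform label $\lambda\in\{1,\dots,K'\}$. Represent its state as $(\lambda,AA^*_\lambda,\zeta\zeta^*_\lambda,\xi)$, where $(A^*_\lambda,\zeta^*_\lambda)$ is a table of unit complex numbers and signs built into the model. Every table gives a model that satisfies Assumption~\ref{ass} and has the same $\pi_T(\varphi)$.

Choose the table uniformly at random. With probability tending to $1$ as $K'\to\infty$, the $n(T+1)$ labels are distinct. On this event, the two masked coordinates are independent uniform variables, independent of the underlying states, and the filter could have generated them itself. We may assume that estimates lie in $[-1,1]$. So Step 3 bounds the risk averaged over tables, up to an error that vanishes as $K'\to\infty$. Some table has at least this risk.
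\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
(a) Take $\tau=1$ and $J$ identical blocks with $h=\lceil64m/\beta^2\rceil$, $B=mh$ and $\psi=e_1$. Condition (i) holds because particles never leave their worker. Condition (ii) holds with $s_j=\beta h/2$.

In a deal, each sign raises the mean of $\sum_fe_1(\xi^f)^2$ by one. Hence $2\,\E\max_f(|e_1(\xi^f)|+1)^2\le4B+4$, and (iii) holds with $\nu_j=8mh$. It follows that $s_j^2/\nu_j\ge2$.

By Lemma~\ref{lem:block}, $\log(1/\Theta)\le CmJ$. So (iv) holds for $J=\lfloor c\log N/m\rfloor$ with $c$ small. Lemma~\ref{lem:test} gives $\Err^*\ge c2^J/n$, which proves (a).

(b) Choose an integer $x\ge1$, depending only on $m$ and $\beta$, such that $V=9mx^2$ satisfies $2^{\beta x}\ge16+8V$. Put $\tau=e^{-2V}$ and $w=\tau(7+4V)\le1$. Define
\[
h_j=2^{J-j+1}x,\qquad B_j=9mh_j^2,\qquad\lambda_j=\frac x{h_j}\le\frac12,\qquad\psi_j(z)=1-\tau+\tau\prod_u(1+\lambda_jz_u).
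\]
On at most $B_j$ arguments, $\psi_j$ has the required form with $D=B_j$. We have $T-r_j\le3h_j$. The families in (i) therefore stay within distance $4h_j$ of worker $i$, and they occupy at most $m(8h_j+1)h_j\le B_j$ slot--time pairs. For (ii), we use $(1+\beta\lambda_j)^{h_j}\ge2^{\beta x}$ to get
\[
\psi_j(\beta,\dots,\beta)-\tau\ge1+\tau(2^{\beta x}-2)\ge1+2w\ge e^w=:s_j .
\]

For (iii), let $Y_f=\prod_u(1+\lambda_j\xi^f_u)$ and $Y=\max_fY_f$. Note that $\lambda_j^2B_j=V$. The function $\chi(y)=y-1-\log y$ is nonnegative and satisfies $y\le2+2\chi(y)$. Each sign raises the mean of $\sum_f\chi(Y_f)$ by $-\frac12\log(1-\lambda_j^2)\le\lambda_j^2$. Hence $\E Y\le2+2V$.

Next, $\Sigma=1+\sum_f(Y_f-1)^2$ satisfies $Y^2\le2\Sigma$. A sign dealt to $f$ raises its conditional mean by $\lambda_j^2Y_f^2\le2\lambda_j^2\Sigma$. Hence $\E Y^2\le2e^{2V}$. Since $|\psi_j(\xi^f)|+\tau\le1+\tau Y$, condition (iii) follows from
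\[
(1+\tau)\,\E(1+\tau Y)^2\le(1+\tau)\big(1+\tau(6+4V)\big)\le e^w=:\nu_j .
\]

By Lemma~\ref{lem:block}, $\log(1/\Theta)\le C_m2^{5J}$. For $N\ge C_m$, condition (iv) therefore holds with some $J\ge\frac15\log_2\log N-C_m$. For smaller $N$ we take $J=0$. Lemma~\ref{lem:test} gives $\Err^*\ge ce^{wJ}/n$, which proves (b).
\end{proof}

\subsection*{C. The local exchange filter}

\begin{proof}[Proof of Theorem~\ref{thm:lepf}]
In this model, all $X_t^u$ are independent fair signs and $\pi_t(\varphi)=0$. The total weight $\Sigma_t=\sum_uW_t^u$ satisfies $\Sigma_{t+1}=\Sigma_t(1+\hat\pi_t(\varphi)/2)$, and $\E\hat\pi_t(\varphi)=0$. Since $\log(1+y)\ge y-y^2$ for $|y|\le1/2$,
\begin{equation}\label{eq:free}
\E\log\Sigma_t\ge\log n-t\,\Err/4 .
\end{equation}
We show that the left side decreases at a linear rate that does not depend on $N$.

Fix a slot $v$ and an integer $h$. Let $(I_s)$ be the Markov chain with matrix $\alpha^{\top}$ started at $v$, and let $\mathbf E$ denote expectation over this chain alone. Put
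\[
G(u,v)=\mathbf E\Big[\mathbf 1\{I_h=u\}\prod_{s<h}(1+X_s^{I_s}/2)\Big],\qquad G=\sum_uG(u,v).
\]
Then $\E G=1$. After its first step, the chain moves one worker along the ring with probability $q/m$ at each step, independently. By Hoeffding's inequality, it stays within $h^{3/4}$ workers of its mean position for all $s<h$, except with probability at most $2he^{-2\sqrt h}$. This tube contains at most $3mh^{7/4}$ slot--time pairs.

Let $\mathcal A$ be the event that the signs in the tube sum to at least $h/4$. Tilting by the product along a path inside the tube keeps the signs independent and gives their sum mean $h/2$. Two more applications of Hoeffding's inequality therefore give
\[
\mathbb P(\mathcal A)\le e^{-h^{1/4}/(96m)},\qquad\E[G\mathbf 1_{\mathcal A^c}]\le e^{-h^{1/4}/(96m)}+2he^{-2\sqrt h}.
\]
By the Cauchy--Schwarz inequality, $\E\sqrt G\le\mathbb P(\mathcal A)^{1/2}+\E[G\mathbf 1_{\mathcal A^c}]^{1/2}$. At most $m(h+1)$ slots $u$ have $G(u,v)>0$. We can thus fix $h$, depending only on $m$, such that $\sum_u\E\sqrt{G(u,v)}\le1/2$ for every $v$.

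Every $h$ steps, the weight vector is multiplied by an independent copy of the matrix $G(\cdot,\cdot)$. Subadditivity of the square root gives $\E\sqrt{\Sigma_{jh}}\le\sum_u\E\sqrt{W_{jh}^u}\le n2^{-j}$. By Jensen's inequality, $\E\log\Sigma_{jh}\le2\log n-2j\log2$. Comparing this with \eqref{eq:free} as $j\to\infty$ yields $\Err\ge8\log2/h$.
\end{proof}

\end{document}
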